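# A SHORT PROOF OF STRONG CONVERGENCE FOR AN INERTIAL FORWARD-BACKWARD METHOD IN UNIFORMLY CONVEX AND UNIFORMLY SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Abass, Izuchukwu, Mewomo and Dong for an inertial forward-backward method in a real uniformly convex and uniformly smooth Banach space. Their hypotheses on the operators and parameters suffice, and either one of their two conditions on the inertial term may be omitted. The proof averages one inequality by a mean built from the anchoring parameters. It needs no implicit approximating curve, demiclosedness principle or distinction of cases, and it also constructs the sunny nonexpansive retraction that describes the limit.

**Key Words and Phrases:** Accretive operator, forward-backward splitting, inertial extrapolation, Halpern iteration, sunny nonexpansive retraction, weighted mean.

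**2020 Mathematics Subject Classification:** 47H06, 47H09, 47H10, 47J25.

## 1. Introduction

Throughout, $E$ is a real Banach space that is both uniformly convex and uniformly smooth, and $j$ is its normalized duality mapping. Given a mapping $A:E\to E$ and an $m$-accretive operator $B:E\to 2^E$, we look for a point of

$$\Theta:=\{x\in E: 0\in Ax+Bx\}. \tag{1.1}$$

Forward-backward methods for this problem are studied in [11], and an inertial version in [6]. Abass, Izuchukwu, Mewomo and Dong [1] proposed the scheme

$$\begin{cases} u_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=(1-\alpha_n)u_n+\alpha_nf(v_n),\\ z_n=(1-\lambda_n)y_n+\lambda_nJ^B_{\mu_n}(I-\mu_nA)y_n,\\ x_{n+1}=(1-\beta_n)y_n+\beta_nz_n,\end{cases} \tag{1.2}$$

where $x_0,x_1\in E$, $f$ is a contraction and $v_n\to v$. Their main result [1, Theorem 3.2] states that, under conditions recalled in Remark 3.3, $\{x_n\}$ converges strongly to $P_\Theta f(v)$. Here $P_\Theta$ is the sunny nonexpansive retraction onto $\Theta$. In that theorem $A$ is $\rho$-inverse strongly accretive and the step sizes are below $2\rho/c$, where $c$ is a constant such that

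$$\|x+h\|^2\le\|x\|^2+2\langle h,j(x)\rangle+c\|h\|^2\qquad\forall x,h\in E \tag{1.3}$$

(see [1, Remark 2.2]).

**Remark 1.1.** We know of two earlier routes to this theorem.

(a) The proof in [1] follows Maingé and Măruşter [13] in avoiding a distinction of cases. It uses demiclosedness and an additional lower bound on a convexity modulus [1, Remark 2.4]. In [1, (3.19)] it also passes to the limit inside $j$ along a weakly convergent subsequence. That step calls for weak sequential continuity of $j$, which the hypotheses do not provide: it fails in $L^r[0,1]$ for $2<r<\infty$.

(b) Once boundedness is known, (1.2) is an iteration of Halpern type [9] with convergent anchors. The theorem can then be deduced from the more general work of Aoyama and Toyoda [2, Theorem 3.1 and Corollary 4.8], which is the closest earlier work. Their proof has four ingredients:

- Reich's theorem [14, 17] on the convergence of the implicit curve $z_t=tu+(1-t)Tz_t$;
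- a lemma, in the manner of [15], comparing this curve with approximate fixed point sequences;
- Maingé's lemma [12] on non-monotone sequences;
- Xu's lemma [19] on recursive inequalities.

The contribution of this paper is a proof that replaces the four ingredients in (b) by one elementary lemma and one minimization. We run the recursion $\sigma_{n+1}=(1-\alpha_n)\sigma_n+\alpha_ns_n$ on scalars and take its limit along an ultrafilter. This defines a mean $M$, and averaging the basic estimate for (1.2) gives the single inequality (3.5). That inequality shows that a minimizer of $z\mapsto M(\|y_n-z\|^2)$ lies in $\Theta$, is the norm limit of $\{x_n\}$ along the ultrafilter, and does not depend on the ultrafilter.

Minimizing an asymptotic distance is a classical idea. It goes back to Edelstein [7], and it is the core of the proofs of Reich's theorem in [14, 17], where it is applied to the implicit curve (see [10] for an account). Steps 2 and 3 below adapt that argument. Shioji and Takahashi [15] apply Banach limits to Halpern iterates, but still rely on the curve. What we believe to be new is the use of a mean matched to $\{\alpha_n\}$, so that the minimization alone gives convergence of the explicit iterates.

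## 2. Preliminaries

We use the following textbook facts (see [16]). The space $E$ is reflexive, so every continuous convex coercive function on $E$ has a minimizer. The mapping $j$, determined by $\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2$, is single-valued, odd and uniformly continuous on bounded sets. From $2\langle a,j(b)\rangle\le\|a\|^2+\|b\|^2$ we have

$$\|b\|^2+2\langle a-b,j(b)\rangle\le\|a\|^2\qquad\forall a,b\in E. \tag{2.1}$$

An operator $B$ is *$m$-accretive* if $\langle x'-y',j(x-y)\rangle\ge0$ whenever $x'\in Bx$ and $y'\in By$, and $I+rB$ is onto for all $r>0$. Its resolvents $J_r^B=(I+rB)^{-1}$ are then single-valued and nonexpansive on $E$. A mapping $A$ is *$\rho$-inverse strongly accretive*, where $\rho>0$, if $\langle Ax-Ay,j(x-y)\rangle\ge\rho\|Ax-Ay\|^2$ for all $x,y$. A retraction $P$ is *sunny* if $P(Pu+t(u-Pu))=Pu$ for all $u\in E$ and $t\ge0$. We write $F(T)$ for the fixed point set of $T$.

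Every infinite subset of $\mathbb N$ belongs to a free ultrafilter $\mathcal U$, and every bounded real sequence has a limit $\lim_{\mathcal U}$ along it. The first lemma is a linear form of the sequence lemmas in [13, 19].

**Lemma 2.1.** *Let $\{\alpha_n\}\subset(0,1)$ satisfy $\sum\alpha_n=\infty$, and let $\mathcal U$ be a free ultrafilter on $\mathbb N$. There is a linear functional $M$ on $\ell^\infty$ with the following properties, for all bounded real sequences $\{a_n\},\{s_n\},\{t_n\}$.*

(a) *If $a_{n+1}\le(1-\alpha_n)a_n+\alpha_ns_n$ for all large $n$, then $\lim_{\mathcal U}a_n\le M(s_n)$.*

(b) *$\liminf s_n\le M(s_n)\le\limsup s_n$. In particular, $M$ preserves order.*

(c) *If $s_n\ge0$, $M(s_n)=0$, and $t_n\to0$ along every subsequence on which $s_n\to0$, then $M(t_n)=0$.*

*Proof.* Put $\sigma_1=0$ and $\sigma_{n+1}=(1-\alpha_n)\sigma_n+\alpha_ns_n$. The sequence $\{\sigma_n\}$ is bounded and depends linearly on $\{s_n\}$. Define $M(s_n):=\lim_{\mathcal U}\sigma_n$.

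(a) For large $n$ we have $a_{n+1}-\sigma_{n+1}\le(1-\alpha_n)(a_n-\sigma_n)$. Since $\sum\alpha_n=\infty$, this gives $\limsup(a_n-\sigma_n)\le0$.

(b) Apply (a) with $a_n$ equal to any constant below $\liminf s_n$. Then do the same for $\{-s_n\}$.

(c) Given $\varepsilon>0$, there is $\delta>0$ such that $|t_n|\le\varepsilon$ for all large $n$ with $s_n<\delta$. Thus $|t_n|\le\varepsilon+\delta^{-1}s_n\sup_k|t_k|$ for large $n$, and (b) gives $|M(t_n)|\le\varepsilon$. $\square$

The remaining three lemmas record standard facts, which we prove for completeness. Put

$$\Delta(a,b):=\tfrac12\|a\|^2+\tfrac12\|b\|^2-\Big\|\frac{a+b}2\Big\|^2\ \ge\ \tfrac14\big(\|a\|-\|b\|\big)^2.$$

**Lemma 2.2.** (cf. [18])

(a) *If $\|b\|\le\|a\|$ and $0<\eta\le\gamma\le1-\eta$, then $\|(1-\gamma)a+\gamma b\|^2\le\|a\|^2-2\eta\Delta(a,b)$.*

(b) *Let $M$ be as in Lemma 2.1. If $\{a_n\},\{b_n\}\subset E$ are bounded and $M(\Delta(a_n,b_n))\le0$, then $M(\|a_n-b_n\|)=0$.*

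*Proof.* (a) Apply the convexity of $\|\cdot\|^2$ to
$$(1-\gamma)a+\gamma b=(1-\gamma-\eta)a+(\gamma-\eta)b+2\eta\,\tfrac{a+b}2.$$

(b) Suppose that $\Delta(a_n,b_n)\to0$ along a subsequence. Along any further subsequence on which $\|a_n\|$ converges, $\|b_n\|$ and $\|(a_n+b_n)/2\|$ have the same limit as $\|a_n\|$, so $a_n-b_n\to0$ there by uniform convexity. Hence $a_n-b_n\to0$ along the original subsequence, and Lemma 2.1(c) applies. $\square$

**Lemma 2.3.** (cf. [11]) *Let $A:E\to E$, let $B$ be $m$-accretive, and put $T_r=J^B_r(I-rA)$ for $r>0$.*

(a) *$F(T_r)=\Theta$, and $\|y-T_ry\|\le2\|y-T_sy\|$ for $y\in E$ and $0<r\le s$.*

(b) *If $I-sA$ is nonexpansive, then so is $T_r$ for $0<r\le s$.*

(c) *If (1.3) holds and $A$ is $\rho$-inverse strongly accretive, then $I-sA$ is nonexpansive for $0<s\le2\rho/c$.*

*Proof.* (a) The equation $z=T_sy$ means that $(y-z)/s-Ay\in Bz$. Taking $z=y$ shows that $F(T_s)=\Theta$. The same inclusion gives
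$$z=J_r^B\big(y-rAy+(1-r/s)(z-y)\big).$$
Hence $\|z-T_ry\|\le\|z-y\|$, and the triangle inequality completes the proof.

(b) The mapping $I-rA$ is a convex combination of $I$ and $I-sA$.

(c) By (1.3), $\|x-y-s(Ax-Ay)\|^2\le\|x-y\|^2-s(2\rho-cs)\|Ax-Ay\|^2$. $\square$

**Lemma 2.4.** (cf. [5, 8]) *Let $\emptyset\ne D\subset E$. For each $u\in E$, at most one $p\in D$ satisfies*

$$\langle u-p,j(q-p)\rangle\le0\qquad\forall q\in D. \tag{2.2}$$

*If such a point $p=Pu$ exists for every $u$, then $P$ is the unique sunny nonexpansive retraction of $E$ onto $D$.*

*Proof.* If $p,p'$ solve (2.2) for $u,u'$, then adding the two inequalities gives $\|p-p'\|^2\le\langle u-u',j(p-p')\rangle$. This proves uniqueness and nonexpansiveness. Clearly $Pu=u$ on $D$. Also, (2.2) remains true when $u$ is replaced by $p+t(u-p)$ with $t\ge0$, so $P$ is sunny.

Let $Q$ be any sunny nonexpansive retraction onto $D$, and let $p=Qu$, $q\in D$ and $t>0$. Then $\|p-q\|\le\|p-q+t(u-p)\|$, so (2.1) gives $\langle u-p,j(p-q+t(u-p))\rangle\ge0$. Letting $t\to0$ yields (2.2). Thus $Q=P$. $\square$

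## 3. Main results

In this section $\alpha_n,\beta_n,\lambda_n\in(0,1)$, $\theta_n\ge0$ and $\mu_n>0$. With

$$K_n=T_{\mu_n},\qquad\gamma_n=\lambda_n\beta_n,\qquad w_n=f(v_n)+(1-\alpha_n)\frac{\theta_n}{\alpha_n}(x_n-x_{n-1}),$$

the scheme (1.2) reads

$$y_n=(1-\alpha_n)x_n+\alpha_nw_n,\qquad x_{n+1}=(1-\gamma_n)y_n+\gamma_nK_ny_n. \tag{3.1}$$

**Lemma 3.1.** *Suppose that $\Theta\ne\emptyset$, every $K_n$ is nonexpansive, $f(v_n)\to u$ and $\theta_n/\alpha_n\to0$. Then $\{x_n\}$, $\{y_n\}$ and $\{K_ny_n\}$ are bounded, and $w_n\to u$.*

*Proof.* Fix $q\in\Theta$, and put $R_n=\max_{0\le k\le n}\|x_k-q\|$ and $C=\sup_n\|f(v_n)-q\|$. For large $n$ we have $\theta_n/\alpha_n\le1/4$, and so $\|w_n-q\|\le C+R_n/2$. Since $K_nq=q$,

$$\|x_{n+1}-q\|\le\|y_n-q\|\le\big(1-\tfrac{\alpha_n}2\big)R_n+\alpha_nC\le\max\{R_n,2C\}.$$

Hence $\{R_n\}$ is bounded, and all the assertions follow. $\square$

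**Theorem 3.2.** *Let $E$ be a real uniformly convex and uniformly smooth Banach space. Let $A:E\to E$ and an $m$-accretive operator $B:E\to2^E$ satisfy $\Theta=(A+B)^{-1}(0)\ne\emptyset$. Let $f:E\to E$ be continuous and let $v_n\to v$. Assume that*

(i) *$\mu:=\inf_n\mu_n>0$ and every $I-\mu_nA$ is nonexpansive;*

(ii) *$0<\liminf\lambda_n\beta_n\le\limsup\lambda_n\beta_n<1$;*

(iii) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(iv) *$\theta_n/\alpha_n\to0$.*

*Then there is a unique sunny nonexpansive retraction $P_\Theta$ of $E$ onto $\Theta$. For all $x_0,x_1\in E$, the sequence $\{x_n\}$ generated by (1.2) converges strongly to $P_\Theta f(v)$.*

*Proof.* Put $u=f(v)$ and $K=T_\mu$. By Lemma 2.3, $K$ and all the $K_n$ are nonexpansive with fixed point set $\Theta$, so Lemma 3.1 applies. Choose $\eta>0$ with $\eta\le\gamma_n\le1-\eta$ for large $n$. Fix a free ultrafilter $\mathcal U$, and let $M$ be given by Lemma 2.1.

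*Step 1: the averaged inequality.* Let $q\in\Theta$ and $\Delta_n=\Delta(y_n-q,K_ny_n-q)$. By (3.1),

$$\begin{aligned}2\|y_n-q\|^2&=2(1-\alpha_n)\langle x_n-q,j(y_n-q)\rangle+2\alpha_n\langle w_n-q,j(y_n-q)\rangle\\&\le(1-\alpha_n)\big(\|x_n-q\|^2+\|y_n-q\|^2\big)+2\alpha_n\langle w_n-q,j(y_n-q)\rangle.\end{aligned} \tag{3.2}$$

Fix $L>0$. For large $n$ we have $L\alpha_n\le2\eta$, so Lemma 2.2(a) gives

$$\|x_{n+1}-q\|^2\le\|y_n-q\|^2-L\alpha_n\Delta_n. \tag{3.3}$$

Combining (3.2) and (3.3), we obtain for large $n$

$$\|x_{n+1}-q\|^2\le(1-\alpha_n)\|x_n-q\|^2+\alpha_n\Big(2\langle w_n-q,j(y_n-q)\rangle-\|y_n-q\|^2-L\Delta_n\Big). \tag{3.4}$$

Since $w_n\to u$, Lemma 2.1(a) and (b) show that, for all $q\in\Theta$ and $L>0$,

$$\lim_{\mathcal U}\|x_n-q\|^2+M(\|y_n-q\|^2)+L\,M(\Delta_n)\le2M(\langle u-q,j(y_n-q)\rangle). \tag{3.5}$$

As $L$ is arbitrary, $M(\Delta_n)=0$. Lemma 2.2(b) gives $M(\|y_n-K_ny_n\|)=0$, and then Lemma 2.3(a) gives

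$$M(\|y_n-Ky_n\|)=0. \tag{3.6}$$

*Step 2: a point of $\Theta$.* The function $\varphi(z)=M(\|y_n-z\|^2)$ is continuous, convex and coercive, so it has a minimizer $p\in E$. Since
$$\|y_n-Kp\|\le\|y_n-Ky_n\|+\|y_n-p\|$$
and these sequences are bounded, (3.6) gives $\varphi(Kp)\le\varphi(p)$. Therefore

$$M(\Delta(y_n-p,y_n-Kp))=\tfrac12\varphi(p)+\tfrac12\varphi(Kp)-\varphi\Big(\frac{p+Kp}2\Big)\le0.$$

By Lemma 2.2(b), $\|p-Kp\|=0$. Thus $p\in\Theta$.

*Step 3: convergence along $\mathcal U$.* Put $h=u-p$. For $t>0$, (2.1) and the minimality of $p$ give

$$2t\,M(\langle h,j(y_n-p-th)\rangle)\le\varphi(p)-\varphi(p+th)\le0.$$

Divide by $2t$ and let $t\to0$. The uniform continuity of $j$ on bounded sets yields $M(\langle u-p,j(y_n-p)\rangle)\le0$. Now (3.5) with $q=p$ shows that

$$\lim_{\mathcal U}\|x_n-p\|=0\qquad\text{and}\qquad M(\|y_n-p\|^2)=0. \tag{3.7}$$

*Step 4: identification of the limit.* Let $q\in\Theta$. By (3.7), the continuity of $j$, and Lemma 2.1(c) with $s_n=\|y_n-p\|^2$, we may replace $x_n$ and $y_n$ by $p$ in (3.5), where $M(\Delta_n)=0$. The result is
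$$2\|p-q\|^2\le2\langle u-q,j(p-q)\rangle,\qquad\text{that is,}\qquad\langle u-p,j(q-p)\rangle\le0.$$

By Lemma 2.4 this determines $p$, so $p$ does not depend on $\mathcal U$. By (3.7), for $\varepsilon>0$ the set $\{n:\|x_n-p\|\ge\varepsilon\}$ belongs to no free ultrafilter, and is therefore finite. Hence $x_n\to p$.

Finally, applying the above to constant mappings $f$ shows that (2.2), with $D=\Theta$, has a solution for every $u\in E$. By Lemma 2.4, $P_\Theta$ exists and is unique, and $p=P_\Theta f(v)$. $\square$

**Remark 3.3.** The hypotheses of [1, Theorem 3.2] are as follows:

- $A$ is $\rho$-inverse strongly accretive and $0<\mu\le\mu_n<2\rho/c$;
- the lower and upper limits of $\{\lambda_n\}$ and $\{\beta_n\}$ lie in $(0,1)$;
- $f$ is a contraction, $0\le\theta_n<\theta<1$, and (iii) and (iv) hold;
- $\sum\theta_n\|x_n-x_{n-1}\|<\infty$.

The first item implies (i) by Lemma 2.3(c), and the second implies (ii). So Theorem 3.2 contains that theorem in full, and the last item is not needed.

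Alternatively, the last item can replace (iv). Let $\{\bar x_n\}$ be generated by (1.2) with $\theta_n=0$, so that $\bar x_n\to P_\Theta f(v)$. Put $d_n=\|x_n-\bar x_n\|$ and $e_n=\theta_n\|x_n-x_{n-1}\|$. Nonexpansiveness gives $d_{n+1}\le(1-\alpha_n)d_n+e_n$. Hence $\limsup d_n\le\sum_{n\ge m}e_n$ for every $m$, and so $d_n\to0$.

**Corollary 3.4.** *Let $E$, $f$ and $\{v_n\}$ be as in Theorem 3.2, and let $T:E\to E$ be nonexpansive with $F(T)\ne\emptyset$. Assume (ii)–(iv). Then the sequence generated by (1.2), with $T$ in place of $J^B_{\mu_n}(I-\mu_nA)$, converges strongly to $P_{F(T)}f(v)$.*

*Proof.* Take $A=I-T$, $B=0$ and $\mu_n=1$. $\square$

**Corollary 3.5.** *Let $H$ be a real Hilbert space, let $A:H\to H$ be $\rho$-inverse strongly monotone, and let $B$ be maximal monotone, with $\Theta\ne\emptyset$. Let $f:H\to H$ be continuous and let $v_n\to v$. Assume (ii)–(iv) and $0<\mu\le\mu_n\le2\rho$. Then the sequence generated by (1.2) converges strongly to the point of $\Theta$ nearest to $f(v)$.*

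*Proof.* Here $j=I$, (1.3) holds with $c=1$, and $B$ is $m$-accretive by Minty's theorem [4]. Inequality (2.2) implies that $p$ is the point of $D$ nearest to $u$. $\square$

## 4. Applications

The two applications considered in [1] follow from Corollary 3.5. In both, $H$ is a real Hilbert space, $f:H\to H$ is continuous, $v_n\to v$, and (ii)–(iv) hold. The facts from convex analysis that we use are in [4].

**4.1. Variational inequality problem.** Let $C\subset H$ be nonempty, closed and convex, and let $A:H\to H$ be $\rho$-inverse strongly monotone. Take for $B$ the normal cone operator of $C$. Then $J_r^B$ is the metric projection onto $C$, and
$$\Theta=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.$$
If this set is nonempty and $0<\mu\le\mu_n\le2\rho$, then (1.2) converges strongly to the solution nearest to $f(v)$.

**4.2. Convex minimization problem.** Let $F:H\to\mathbb R$ be convex with an $\ell$-Lipschitz gradient, where $\ell>0$, and let $G:H\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. By the Baillon–Haddad theorem [3], $A=\nabla F$ is $(1/\ell)$-inverse strongly monotone. With $B=\partial G$, the set $\Theta$ consists of the minimizers of $F+G$. If a minimizer exists and $0<\mu\le\mu_n\le2/\ell$, then (1.2) converges strongly to the minimizer nearest to $f(v)$.
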